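# The Accuracy of Self-Adaptive Extragradient Algorithms for Quasimonotone Variational Inequalities without a Minty Solution

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article studies how accurately the extragradient algorithm solves a quasimonotone variational inequality whose dual (Minty) problem may have no solution. Let the operator be continuous and quasimonotone on a closed convex set of finite diameter $D$ in a Hilbert space, and let $\sigma\in(0,1)$ be the tolerance in the usual self-adaptive step-size rule. We prove that either the predictor steps are square summable, or the lower limit of the distance from the predictors to the solution set is at most $\sigma^2D$. On a compact set, the distance bound always holds. Planar examples show that $\sigma^2$ cannot be replaced by any number below $\sigma^2/(1+\sigma^2)$. With suitably decreasing tolerances, the predictors have a solution as a cluster point when the set is compact, and the best residual after $N$ iterations is $O(N^{-1/3})$, independently of the dimension, when the set is bounded and the operator is Lipschitz.

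## 1. Introduction

Variational inequalities give a common form to optimality and equilibrium conditions. Let $H$ be a real Hilbert space, let $C\subset H$ be nonempty, closed and convex, and let $\phi:C\to H$. The problem is to find $p\in C$ such that

$$\langle\phi(p),v-p\rangle\ge0,\quad\forall v\in C.\tag{1}$$

Its solution set is denoted by $S(\phi,C)$, or simply $S$.

The extragradient method of Korpelevich [1] computes a predictor $w_n$ and then corrects it:

$$w_n=\operatorname{proj}_C(u_n-\lambda_n\phi(u_n)),\qquad u_{n+1}=\operatorname{proj}_C(u_n-\lambda_n\phi(w_n)).\tag{2}$$

Cheaper correctors are due to Tseng [2] and to Censor, Gibali and Reich [3]. Following Khobotov [4], one usually fixes a tolerance $\sigma\in(0,1)$ and reduces $\lambda_n$ until

$$\lambda_n\|\phi(u_n)-\phi(w_n)\|\le\sigma\|u_n-w_n\|.\tag{3}$$

The analysis of these methods rests on the dual, or Minty, problem: find $p\in C$ such that

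$$\langle\phi(v),v-p\rangle\ge0,\quad\forall v\in C.\tag{4}$$

If its solution set $S_d$ contains a point $p$, then $\|u_n-p\|$ is nonincreasing and $\sum\|u_n-w_n\|^2<\infty$. For continuous pseudomonotone operators, $S_d=S$. For quasimonotone operators, $S_d\neq\emptyset$ is an additional hypothesis. It is made by Ye and He [5] and by Liu and Yang [6]. Zhu and Yin [7] combine (3) with a different corrector, and their theorem contains the following statement.

**Conclusion 1** ([7]). *Let $\phi:H\to H$ be quasimonotone and Lipschitz. Assume that (i) $S_d\ne\emptyset$; (ii) $\phi$ has finitely many zeros in $C\setminus S_d$; and (iii) $\phi(x)=0$ whenever $x_n\rightharpoonup x$ and $\liminf\|\phi(x_n)\|=0$. Then the algorithm of [7] converges weakly to a point of $S$.*

Wang, Liu and Yang [8] weaken (ii) for Tseng's method but keep (i). Condition (i) also underlies the $O(N^{-1/2})$ residual bound in [9] and the polynomial-time algorithm in [10]. Other work replaces it by a weak Minty condition [11] or by conditions tailored to the algorithm [9].

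On a bounded set, however, continuity and quasimonotonicity alone imply $S\ne\emptyset$ [12]. The natural question is what (2) achieves under just these assumptions. A result of Salahuddin [13], in the form quoted in [7], asserts weak convergence for Lipschitz, weakly continuous quasimonotone operators as soon as $S\neq\emptyset$. Section 4 shows that this form is too strong.

We prove that the accuracy of the method is governed by the tolerance in (3). If $C$ is compact with diameter $D$, and $\phi$ is continuous and quasimonotone, then (2) with the backtracking rule (3) satisfies

$$\liminf_{n\to\infty}\operatorname{dist}(w_n,S)\le\sigma^2D.\tag{5}$$

This is a bound on the distance to an exact solution, although no error bound or Lipschitz condition is assumed. For bounded noncompact $C$, either (5) holds or $\sum\|u_n-w_n\|^2<\infty$, and this alternative also covers the correctors of [2, 3]. Both the exponent and the leading constant in (5) are optimal as $\sigma\to0$. Decreasing the tolerance removes the error, in the sense of Theorem 9. We know of no published bound of this kind.

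The proof replaces the missing dual solution by a moving point. This point stays close to the predictors and performs perturbed proximal steps. Quasimonotonicity is then applied to pairs of its positions along a path in a grid of indices. Comparing implicit schemes on such a grid is a familiar device from Crandall and Liggett [14].

## 2. Notions and Lemmas

An operator $\phi:C\to H$ is *quasimonotone* if

$$\langle\phi(x),y-x\rangle>0\ \Longrightarrow\ \langle\phi(y),y-x\rangle\ge0,\quad\forall x,y\in C.\tag{6}$$

Equivalently, for all $x,y\in C$,

$$\langle\phi(x),x-y\rangle\ge0\quad\text{or}\quad\langle\phi(y),y-x\rangle\ge0.\tag{7}$$

Continuity and compactness refer to the norm unless stated otherwise. We write $B(w,\rho)$ for the closed ball, and a *polytope* is the convex hull of a finite set. The projection is nonexpansive and is characterized by

$$\langle x-\operatorname{proj}_Cx,\ v-\operatorname{proj}_Cx\rangle\le0,\quad\forall v\in C.\tag{8}$$

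For $\mu>0$, the residual $R_\mu(x)=\|x-\operatorname{proj}_C(x-\mu\phi(x))\|$ vanishes exactly on $S$. If $w=\operatorname{proj}_C(u-\lambda\phi(u))$ and $y=(u-w)/\lambda-\phi(u)$, then $w=\operatorname{proj}_C(w+\mu y)$ by (8). Hence

$$R_\mu(w)\le\mu\big(\lambda^{-1}\|u-w\|+\|\phi(u)-\phi(w)\|\big).\tag{9}$$

For $\sigma\in[0,1)$, we call $(u,w,u^+)\in H\times C\times H$ a *$\sigma$-step* if

$$\|u^+-p\|^2\le\|u-p\|^2-(1-\sigma^2)\|u-w\|^2\tag{10}$$

for every $p\in C$ with $\langle\phi(w),w-p\rangle\ge0$. Taking $p=w$ gives

$$\|u^+-w\|\le\sigma\|u-w\|.\tag{11}$$

The first lemma is the standard estimate of [1–3]. It uses no monotonicity.

**Lemma 2.** *Let $\phi$ be defined on $C\cup\{u\}$ and let $\lambda>0$. Put $w=\operatorname{proj}_C(u-\lambda\phi(u))$ and $e=\lambda(\phi(u)-\phi(w))$, and suppose that $\|e\|\le\sigma\|u-w\|$. Let $T=\{x:\langle u-\lambda\phi(u)-w,x-w\rangle\le0\}$. Then $(u,w,u^+)$ is a $\sigma$-step for each of the choices*

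$$u^+=\operatorname{proj}_C(u-\lambda\phi(w)),\qquad u^+=\operatorname{proj}_T(u-\lambda\phi(w)),\qquad u^+=w+e.$$

*Proof.* Let $p\in C$ satisfy $\langle\phi(w),w-p\rangle\ge0$. Note that $C\subset T$. For the first two choices, the projection inequality and $u^+\in T$ give

$$\begin{aligned}\|u^+-p\|^2&\le\|u-p\|^2-\|u-u^+\|^2+2\lambda\langle\phi(w),w-u^+\rangle\\&\le\|u-p\|^2-\|u-w\|^2-\|u^+-w\|^2+2\langle e,u^+-w\rangle\\&\le\|u-p\|^2-\|u-w\|^2+\|e\|^2.\end{aligned}$$

For the third choice,

$$\|u^+-p\|^2=\|u-p\|^2-\|u-w\|^2+\|e\|^2-2\langle u-w-e,w-p\rangle.$$

The last inner product is nonnegative, because $u-w-e=(u-\lambda\phi(u)-w)+\lambda\phi(w)$. □

The next lemma allows us to dispense with weak continuity. Its ingredients come from existence theory, namely the alternative used in [12] and the inner points of [15].

**Lemma 3.** *Let $C$ be bounded, let $\phi$ be continuous and quasimonotone, and suppose that $S_d=\emptyset$. Then every finite set $A\subset C$ lies in a polytope $P\subset C$ with $S(\phi,P)\subset S(\phi,C)$.*

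*Proof.* The weakly compact sets $\{p\in C:\langle\phi(v),p-v\rangle\le0\}$, $v\in C$, have empty intersection. So there is a finite set $V\subset C$ such that each $p\in C$ satisfies $\langle\phi(v),p-v\rangle>0$ for some $v\in V$.

Put $U(x)=\operatorname{proj}_C(x-\phi(x))$, $C_0=\operatorname{conv}(A\cup V)$ and $C_{k+1}=\operatorname{conv}(C_k\cup U(C_k))$. Since $U$ is continuous, the closure $C_\infty$ of $\bigcup_kC_k$ is separable, convex and invariant under $U$. Let $\{a_k\}_{k\ge1}$ be dense in $C_\infty$, and define

$$a=\sum_{k\ge1}2^{-k}a_k,\qquad P=\operatorname{conv}(A\cup V\cup\{a\})\subset C_\infty.$$

Take $p\in S(\phi,P)$, and choose $v\in V$ with $\langle\phi(v),p-v\rangle>0$. For $x\in C$ and small $t>0$, the same strict inequality holds with $(1-t)v+tx$ in place of $v$. By (6),

$$(1-t)\langle\phi(p),v-p\rangle+t\langle\phi(p),x-p\rangle\le0.$$

The first term is nonnegative, so $\langle\phi(p),x-p\rangle\le0$ for all $x\in C$. But $\langle\phi(p),a-p\rangle\ge0$. Thus $\langle\phi(p),\cdot-p\rangle$ vanishes at every $a_k$, and therefore on $C_\infty$. Now (8) gives

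$$\|p-U(p)\|^2\le\langle\phi(p),p-U(p)\rangle=0,$$

so $p\in S(\phi,C)$. □

The third lemma constructs one move of the comparison point.

**Lemma 4.** *Let $\phi$ be continuous and quasimonotone on a polytope $P$ of diameter at most $D$. Let $z,w\in P$ and $\rho>0$, and suppose that $B(w,\rho)\cap S(\phi,P)=\emptyset$. Then there are $z^+\in P\cap B(w,\rho)$ and $s\ge0$ such that*

*(a) $\langle\phi(w),w-z^+\rangle\ge0$;*

*(b) $\langle z-z^+,z^+-w\rangle\ge s\rho^2$;*

*(c) $\langle z-z^+,z^+-v\rangle\ge-s\rho(D-\rho)$ for every $v\in P$ with $\langle\phi(z^+),z^+-v\rangle\ge0$.*

*Proof.* Put $Q=P\cap B(w,\rho)$. For each integer $k\ge1$, Brouwer's theorem gives $x_k\in Q$ with

$$x_k=\operatorname{proj}_Q(z-t_k\phi(x_k)),\qquad t_k=k\max\{0,\langle\phi(w),x_k-w\rangle\}.\tag{12}$$

By (6),

$$t_k\langle\phi(x_k),x_k-w\rangle\ge0.\tag{13}$$

Along a subsequence, $x_k\to z^+\in Q$ and $t_k\to t\in[0,\infty]$.

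Suppose that $t=\infty$. Divide the projection inequality for (12) by $t_k$ and pass to the limit. This shows that $z^+$ minimizes $\langle\phi(z^+),\cdot\rangle$ on $Q$. By (13), $w$ is also a minimizer. Since $w$ is the center of the ball, it is a local minimizer on $P$, and hence a global one. Therefore $z^+$ is a minimizer on $P$ as well. This means $z^+\in S(\phi,P)$, contrary to the hypothesis.

So $t<\infty$. Then $t_k/k\to0$, which proves (a). Moreover, $z^+=\operatorname{proj}_Q(z-t\phi(z^+))$. The point $w$ satisfies Slater's condition for the ball constraint. Hence there is a multiplier $s\ge0$, equal to zero unless $\|z^+-w\|=\rho$, such that

$$\langle z-z^+,z^+-v\rangle\ge t\langle\phi(z^+),z^+-v\rangle+s\langle z^+-w,z^+-v\rangle,\quad\forall v\in P.\tag{14}$$

Taking $v=w$ and using the limit of (13) proves (b). The last term of (14) equals $s\rho^2+s\langle z^+-w,w-v\rangle$, which is at least $s\rho^2-s\rho D$. This proves (c). □

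## 3. Algorithms and Convergence Results

In this section, we assume the following.

(t1) $C$ is closed and convex, with diameter $D\in(0,\infty)$.

(t2) $\phi:C\to H$ is continuous and quasimonotone.

Fix $\gamma>0$ and $\zeta\in(0,1)$. The tolerances $\sigma_n\in(0,1)$ may depend on earlier iterates.

**Algorithm 5.** Choose $u_0\in C$ and put $n=0$.

*Step 1.* Let $\lambda_n$ be the largest number in $\{\gamma,\gamma\zeta,\gamma\zeta^2,\dots\}$ for which $w_n=\operatorname{proj}_C(u_n-\lambda_n\phi(u_n))$ satisfies (3) with $\sigma=\sigma_n$.

*Step 2.* Put $u_{n+1}=\operatorname{proj}_C(u_n-\lambda_n\phi(w_n))$, increase $n$ by one, and repeat.

From now on, $r_n=\|u_n-w_n\|$. We first record the standard properties of the line search.

**Conclusion 6.** *Step 1 terminates, and $(u_n,w_n,u_{n+1})$ is a $\sigma_n$-step. If $C$ is compact, $\inf_n\sigma_n>0$ and $r_n\to0$, then $\operatorname{dist}(w_n,S)\to0$.*

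*Proof.* By (9), an accepted predictor satisfies $R_1(w_n)\le2r_n/\lambda_n$, and a rejected trial point $w'$ satisfies

$$R_1(w')\le(1+\sigma_n^{-1})\|\phi(u_n)-\phi(w')\|.$$

If all trials were rejected, the trial points would tend to $u_n$, giving $u_n\in S$. But then the first trial point equals $u_n$ and is accepted. Thus Step 1 terminates, and Lemma 2 applies.

For the last assertion, suppose that $w_n\to p$, and hence $u_n\to p$, along a subsequence. We may assume that along it $\lambda_n$ either stays away from zero or tends to zero. In the first case, $R_1(w_n)\to0$. In the second case, the last rejected trial points tend to $p$, and their residuals tend to zero. In both cases $p\in S$. □

The following estimate is the core of the paper. It bounds the sum of the squared steps for as long as the predictors stay away from $S$.

**Conclusion 7.** *Let $\sigma^2<\eta<1$, and let $(u_n,w_n,u_{n+1})$, $0\le n<N$, be $\sigma$-steps with $\operatorname{dist}(w_n,S)>\eta D$. Then*

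$$(\eta-\sigma^2)\sum_{n<N}r_n^2\le\frac{\eta}{1-\eta}D^2+\operatorname{dist}(u_0,C)^2+\Big(\eta D+\sigma\max_{n<N}r_n\Big)^2.\tag{15}$$

*Proof.* Put $\delta=\operatorname{dist}(u_0,C)$. If there is $p\in S_d$, summing (10) gives

$$(1-\sigma^2)\sum_{n<N}r_n^2\le(D+\delta)^2\le\frac{D^2}{1-\eta}+\frac{\delta^2}{\eta}.$$

This implies (15), because $\eta-\sigma^2\le\eta(1-\sigma^2)$.

Now let $S_d=\emptyset$. Put

$$\rho=\eta D,\qquad\kappa=\frac{1-\eta}{\eta},\qquad z_0=\operatorname{proj}_Cu_0,$$

so that $\rho(D-\rho)=\kappa\rho^2$. Lemma 3 gives a polytope $P\subset C$ containing $z_0,w_0,\dots,w_{N-1}$ with $S(\phi,P)\subset S$. None of the balls $B(w_n,\rho)$ meets $S(\phi,P)$. We may therefore apply Lemma 4 successively to $(z,w)=(z_n,w_n)$, obtaining $z_{n+1}$ and $s_n$. Write

$$d_n=z_n-z_{n+1},\qquad E_n=\|u_n-z_n\|^2.$$

By Lemma 4(a), we can use $p=z_{n+1}$ in (10). Together with Lemma 4(b), this yields

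$$\begin{aligned}E_{n+1}&\le\|u_n-z_{n+1}\|^2-(1-\sigma^2)r_n^2\\&=E_n-\|d_n\|^2+2\langle d_n,u_n-w_n\rangle-2\langle d_n,z_{n+1}-w_n\rangle-(1-\sigma^2)r_n^2\\&\le E_n+\sigma^2r_n^2-(r_n-\|d_n\|)^2-2s_n\rho^2.\end{aligned}\tag{16}$$

If $\langle\phi(z_{n+1}),z_{n+1}-z_j\rangle\ge0$, then Lemma 4(c) gives

$$\|z_n-z_j\|^2\ge\|z_{n+1}-z_j\|^2+\|d_n\|^2-2\kappa s_n\rho^2.\tag{17}$$

Define the symmetric function

$$\Psi(i,j)=\|z_i-z_j\|^2+\kappa(E_i+E_j),\qquad0\le i,j\le N.$$

When (17) holds, combining it with $\kappa$ times (16) cancels $s_n$:

$$\begin{aligned}\Psi(n,j)-\Psi(n+1,j)&\ge\|d_n\|^2+\kappa(r_n-\|d_n\|)^2-\kappa\sigma^2r_n^2\\&\ge\kappa(\eta-\sigma^2)r_n^2.\end{aligned}\tag{18}$$

Here we used $\min_x\{x^2+\kappa(r-x)^2\}=\kappa r^2/(1+\kappa)=\kappa\eta r^2$.

Let $i,j\ge1$. By (7) applied to $z_i,z_j$, and by (18), at least one of the following holds:

$$\Psi(i-1,j)\ge\Psi(i,j)+\kappa(\eta-\sigma^2)r_{i-1}^2,$$

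$$\Psi(i,j-1)\ge\Psi(i,j)+\kappa(\eta-\sigma^2)r_{j-1}^2.$$

Start at $(N,N)$ and repeatedly lower an index for which the corresponding inequality holds. Stop when one index reaches zero. By symmetry, we may assume that the path ends at $(0,m)$ with $m\ge1$. The first index has passed through every value from $N$ to $0$, and moves in the second index do not decrease $\Psi$. Hence

$$\kappa(\eta-\sigma^2)\sum_{n<N}r_n^2\le\Psi(0,m)\le D^2+\kappa(\delta^2+E_m).$$

Finally, (11) gives

$$\sqrt{E_m}\le\|u_m-w_{m-1}\|+\|w_{m-1}-z_m\|\le\sigma r_{m-1}+\rho.$$

Dividing by $\kappa$ proves (15). □

We can now prove the main theorem. It applies to all three correctors in Lemma 2.

**Theorem 8.** *Assume (t1) and (t2). Let $(u_n,w_n,u_{n+1})$ be a $\sigma_n$-step for every $n\ge0$, and let $\sigma=\limsup\sigma_n<1$. Then*

$$\sum_{n=0}^\infty\|u_n-w_n\|^2<\infty\qquad\text{or}\qquad\liminf_{n\to\infty}\operatorname{dist}(w_n,S)\le\sigma^2D.\tag{19}$$

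*Proof.* Suppose that the second assertion fails. Choose $\sigma'>\sigma$ and $\eta\in(\sigma'^2,1)$ with $\eta D<\liminf\operatorname{dist}(w_n,S)$. After discarding finitely many terms, all steps are $\sigma'$-steps and $\operatorname{dist}(w_n,S)>\eta D$. By (11), $r_{n+1}\le\sigma'r_n+D$, so $\{r_n\}$ is bounded. Conclusion 7 now bounds $\sum_{n<N}r_n^2$ independently of $N$. □

**Theorem 9.** *Assume (t1) and (t2), and let $\{u_n\}$, $\{w_n\}$ be generated by Algorithm 5.*

*(i) If $C$ is compact and $\sigma_n\equiv\sigma$, then $\liminf\operatorname{dist}(w_n,S)\le\sigma^2D$.*

*(ii) If $C$ is compact and $\sigma_n=\sigma_0\big(1+\sum_{k<n}r_k^2\big)^{-1/2}$, then a subsequence of $\{w_n\}$ converges to a point of $S$.*

*(iii) If $\phi$ is $L$-Lipschitz on $C$, with $L>0$, and $\sigma_n=\frac12(n+1)^{-1/6}$, then for every $N\ge1$,*

$$\min_{n<2N}R_{1/L}(w_n)\le\frac{10D}{\min\{\zeta,\gamma L\}}\,N^{-1/3}.\tag{20}$$

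*Proof.* In (i) and (ii), if $\sum r_n^2<\infty$, then $\inf\sigma_n>0$ and Conclusion 6 gives $\operatorname{dist}(w_n,S)\to0$. Otherwise the second assertion of (19) holds. In (ii), we then have $\sigma_n\to0$, and compactness gives the required subsequence.

For (iii), put $\sigma=\frac12N^{-1/6}$ and $\eta=2\sigma^2\le\frac12$. The iterations with $N\le n<2N$ are $\sigma$-steps. The function $R_{1/L}$ is $3$-Lipschitz and vanishes on $S$. So if one of these iterations has $\operatorname{dist}(w_n,S)\le\eta D$, then $R_{1/L}(w_n)\le\frac32DN^{-1/3}$, which proves (20).

Otherwise, apply (15) to this block. Since $u_n,w_n\in C$,

$$\sum_{n=N}^{2N-1}r_n^2\le\Big(\frac{2}{1-2\sigma^2}+(1+2\sigma)^2\Big)D^2\le8D^2.$$

Thus some $n$ in the block has $r_n\le\sqrt8\,DN^{-1/2}$. Every trial step not exceeding $\sigma_n/L$ is accepted, so $\lambda_nL\ge\sigma_n\min\{\zeta,\gamma L\}$. Also $\sigma_n\ge\frac12(2N)^{-1/6}$. By (9),

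$$R_{1/L}(w_n)\le\frac{3r_n}{2\lambda_nL}\le\frac{3\sqrt8\,2^{1/6}D}{\min\{\zeta,\gamma L\}}\,N^{-1/3},$$

and $3\sqrt8\,2^{1/6}<10$. □

**Remark 10.** The tolerances in (ii) and (iii) require no knowledge of $L$ or $D$. In (ii), one may retain at each stage the predictor with the smallest value of $R_1$ so far. Every cluster point of this output sequence solves (1).

If $\phi$ is $L$-Lipschitz, method (2) with a constant step $\lambda<1/L$ is Algorithm 5 with $\gamma=\lambda$ and $\sigma_n\equiv\lambda L$. On a compact set it therefore satisfies $\liminf\operatorname{dist}(w_n,S)\le(\lambda L)^2D$.

## 4. Sharpness Results

We show that the factor $\sigma^2$ is asymptotically exact. For constant steps below $1/L$, the factor $(\lambda L)^2$ is optimal to within a ratio that tends to two as $\lambda L\to0$.

**Theorem 11.** *Let $\sigma\in(0,1)$ and $\gamma>0$.*

*(i) Let $0<c<\sigma^2/(1+\sigma^2)$. There are a compact convex set $C\subset\mathbb R^2$ of diameter $D>0$, a Lipschitz quasimonotone operator $\phi:\mathbb R^2\to\mathbb R^2$ and an initial point for which Algorithm 5 with $\sigma_n\equiv\sigma$ is periodic, has $\lambda_n\equiv\gamma$, and satisfies*

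$$\operatorname{dist}(u_n,S)\ge cD,\qquad\operatorname{dist}(w_n,S)\ge cD,\qquad\forall n.$$

*(ii) For $c=\sigma^2/\big(2(1+3\sigma)^2\big)$, the operator can be chosen $(\sigma/\gamma)$-Lipschitz.*

*Proof.* The operator will circulate around a body of constant width; see [16] for such bodies. An iteration can move away from the body when the curvature is large just beyond the predictor. We balance this gain against the losses on the rest of a circuit.

*Step 1: a pattern with positive gain.* For a bounded step function $k$ on $\mathbb R$, define the continuous function

$$G_k(\xi,a,b)=\int_0^b\!\int_a^yk(\xi+x)\,dx\,dy.\tag{21}$$

For parameters $\rho>0$ and $\omega\in(0,1)$, put

$$q=1+\omega,\qquad k_-=\frac1{1+\rho},\qquad k_0=\frac1{\frac12+\rho},\qquad k_+=\frac1\rho.$$

We choose these parameters, summable nonnegative sequences $\{\alpha_n\}_{n\in\mathbb Z}$ and $\{\beta_n\}_{n\in\mathbb Z}$, and a step function $k$ such that

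$$\frac{\rho}{1+2\rho}>c,\qquad G:=\sum_{n\in\mathbb Z}G_k(\xi_n^*,\alpha_n,\beta_n)>0.\tag{22}$$

Here $\xi_0^*=0$ and $\xi_{n+1}^*=\xi_n^*+\beta_n$. The function $k$ equals $k_0$ wherever it is not specified below.

In case (i), take $\omega<\sigma$ and $\rho$ with $c<\rho/(1+2\rho)<\omega^2/(1+\omega^2)$. Let $\alpha_0=1$, $\alpha_n=0$ for $n\ne0$, and $\beta_n=q\alpha_n$. Let $k=k_-$ on $[0,1]$ and $k=k_+$ on $(1,q]$. Then

$$G=\frac12\Big(\frac{\omega^2}{\rho}-\frac1{1+\rho}\Big)>0.$$

In case (ii), take $\omega=\sigma/(1+2\sigma)$ and choose $\rho$ with

$$c<\frac{\rho}{1+2\rho}<\frac{\omega^2}{2q+\omega^2}=\frac{\sigma^2}{2+10\sigma+13\sigma^2}.$$

Let $J$ be a positive integer. For $0\le n\le2J$, put $\alpha_n=1$ if $n$ is even and $\alpha_n=q$ if $n$ is odd. Put $\alpha_n=q^n$ for $n<0$ and $\alpha_n=q^{2J-n}$ for $n>2J$. Let $\beta_n=\alpha_{n+1}$. Let $k=k_+$ on the intervals $[\xi_{2j}^*+1,\xi_{2j}^*+q]$, $0\le j<J$, and $k=k_-$ on the rest of $[0,\xi_{2J}^*+1]$. For $0\le j<J$, the terms with indices $2j$ and $2j+1$ add up to

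$$\frac{\omega^2k_+-k_-}{2}+\Big(\frac12-q\Big)k_-=\frac{\omega^2}{2\rho}-\frac q{1+\rho}>0.$$

The sum of the other terms is bounded independently of $J$. So $G>0$ for large $J$, which we now fix.

*Step 2: bodies of constant width.* Identify $\mathbb R^2$ with $\mathbb C$. Define $f$ by

$$f\Big(\int_0^\xi k\Big)=\frac1{k(\xi)}-\rho-\frac12.$$

This is a step function with compact support in $[0,\infty)$, and $|f|\le\frac12$. For small $h>0$ and $0\le\vartheta<\pi$, put

$$f_h(\vartheta)=f(\vartheta/h)+(c_1\cos\vartheta+c_2\sin\vartheta)\mathbf 1_{[\pi/4,3\pi/4]}(\vartheta),$$

where the real numbers $c_1,c_2$ are determined by $\int_0^\pi f_h(\vartheta)e^{i\vartheta}d\vartheta=0$. They are continuous in $h$ and are $O(h)$, so $|f_h|\le\frac12$ for small $h$. Extend $f_h$ by $f_h(\vartheta+\pi)=-f_h(\vartheta)$, and put $f_0=0$. The curve

$$x_h(\vartheta)=\tfrac12e^{i\vartheta}+\int_0^\vartheta f_h(y)\,ie^{iy}\,dy$$

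satisfies $x_h'=(\frac12+f_h)ie^{i\vartheta}$ and $x_h(\vartheta)-x_h(\vartheta+\pi)=e^{i\vartheta}$. It bounds a convex body $K_h$ of constant width one, with outer normal $e^{i\vartheta}$ at $x_h(\vartheta)$.

Every $x\notin K_h$ can be written as $x=x_h(\vartheta)+(\rho+t)e^{i\vartheta}$, where $t=\operatorname{dist}(x,K_h)-\rho$ and $\vartheta$ is unique modulo $2\pi$. Put

$$\tau(x)=ie^{i\vartheta},\qquad\xi(x)=\int_0^\vartheta\big(\tfrac12+\rho+f_h\big).$$

Thus $\xi$ is arc length on the curve $t=0$, and is defined modulo $\ell=\pi(1+2\rho)$. Along paths we use its continuous lift. The curvature $\hat k_h(\xi)=d\vartheta/d\xi$ lies in $[k_-,k_+]$. For $h>0$, it equals $k(\xi/h)$ on a neighborhood of zero independent of $h$. Off finitely many normal rays,

$$\nabla t=e^{i\vartheta},\qquad\nabla\xi=\frac{\tau}{1+t\hat k_h(\xi)}.\tag{23}$$

Since $h\mapsto f_h$ is continuous in $L^1(0,2\pi)$, the quantities $t$, $\xi$ and $\tau$ depend continuously on $(h,x)$, including at $h=0$.

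We claim that every operator which vanishes on $K_h$ and is a nonnegative multiple of $-\tau$ elsewhere is quasimonotone. Let $x,x'\notin K_h$ have angles $\vartheta,\vartheta'$. After interchanging the points if necessary, we may take $\vartheta\le\vartheta'\le\vartheta+\pi$. Then

$$\langle\tau(x),x'-x\rangle=\int_\vartheta^{\vartheta'}\big(\tfrac12+f_h(y)\big)\cos(y-\vartheta)\,dy+\operatorname{dist}(x',K_h)\sin(\vartheta'-\vartheta).$$

As a function of $\vartheta'$, the integral is first nondecreasing and then nonincreasing, and it vanishes at both endpoints. So the right side is nonnegative, which gives (7). If one of the points lies in $K_h$, then (7) is trivial.

*Step 3: one iteration.* Let $|t(u)|\le\rho/4$, let $a,b>0$, and suppose that $m=\max\{a,b\}$ is small. Put

$$w=u+a\tau(u),\qquad u^+=u+b\tau(w),\qquad\Delta=|t(u)|+m^2.$$

In this step, all constants depend only on $\rho$. On the segments $[u,w]$ and $[u,u^+]$, the angle $\vartheta$ varies by $O(m)$. By (23), $t$ varies by $O(m^2)$, and $\xi$ increases at the rate $1+O(\Delta)$. In particular,

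$$\xi(w)-\xi(u)=a(1+O(\Delta)),\qquad\xi(u^+)-\xi(u)=b(1+O(\Delta)).\tag{24}$$

At the point $u+y\tau(w)$, we have

$$\frac{dt}{dy}=\sin\big(\vartheta(u+y\tau(w))-\vartheta(w)\big)=\int_a^y\hat k_h(\xi(u)+x)\,dx+O(m\Delta).$$

Integration gives

$$t(u^+)-t(u)=G_{\hat k_h}(\xi(u),a,b)+O(m^2\Delta).\tag{25}$$

In particular, $|t(u^+)-t(u)|\le\Lambda m^2$ for some $\Lambda=\Lambda(\rho)$.

*Step 4: closing the orbit.* Fix $X_1>8\Lambda\ell^2/G$. Let $\bar q=q$ in case (i) and $\bar q=1$ in case (ii). For a large integer $M$ and $(X,Y)\in[0,X_1]\times[\ell/5,\ell]$, put

$$h=\sqrt{X/M},\quad\varepsilon=Y/M,\quad a_n=\max\{\varepsilon,h\alpha_n\},\quad b_n=\max\{\bar q\varepsilon,h\beta_n\}.$$

Then $b_n=qa_n$ in case (i), and $b_n=a_{n+1}$ in case (ii). Start from the point $u_{-M}$ with $t=0$ and $\xi=-\sum_{n=-M}^{-1}b_n$, and define

$$w_n=u_n+a_n\tau(u_n),\qquad u_{n+1}=u_n+b_n\tau(w_n),\qquad-M\le n<M.\tag{26}$$

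The numbers $m_n=\max\{a_n,b_n\}$ satisfy

$$m_n^2\le h^2(\alpha_n^2+\beta_n^2)+4\varepsilon^2.\tag{27}$$

All estimates below are uniform in $(X,Y)$ as $M\to\infty$. Over the range in (26), we have $\sum m_n^2=O(1/M)$ and $\sum b_n=2\bar qY+o(1)$. By induction, Step 3 applies to every iteration, with $t(u_n)$, $t(w_n)$ and $\Delta$ all $O(1/M)$. Hence (24) gives

$$\xi(u_0)=O(1/M),\qquad\xi(u_M)-\xi(u_{-M})=2\bar qY+o(1).$$

Since $1\le\bar q<2$, for large $M$ the function $\xi(u_M)-\xi(u_{-M})-\ell$ is negative on the side $Y=\ell/5$ and positive on the side $Y=\ell$.

On the side $X=0$, the curvature is the constant $k_0$. By (25), every iteration changes $t$ by $k_0\bar q(\bar q/2-1)\varepsilon^2+o(\varepsilon^2)$. Thus $t(u_M)<0$ for large $M$.

On the side $X=X_1$, for each fixed $n$,

$$h^{-1}\big(\xi(u_n),a_n,b_n\big)\to(\xi_n^*,\alpha_n,\beta_n).$$

By (25) and scaling, $h^{-2}\big(t(u_{n+1})-t(u_n)\big)\to G_k(\xi_n^*,\alpha_n,\beta_n)$. For any $n_0$, by (27), the iterations with $|n|>n_0$ contribute to $h^{-2}t(u_M)$ at most

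$$\Lambda\sum_{|n|>n_0}(\alpha_n^2+\beta_n^2)+\frac{8\Lambda\ell^2}{X_1}$$

in absolute value. Letting first $M$ and then $n_0$ tend to infinity, we obtain

$$\liminf_{M\to\infty}\ \inf_Y\ h^{-2}t(u_M)\ge G-\frac{8\Lambda\ell^2}{X_1}>0.$$

The Poincaré–Miranda theorem [17] states that two continuous functions on a rectangle have a common zero if the first has opposite signs on one pair of opposite sides and the second has opposite signs on the other pair. So for every large $M$, some $(X,Y)$ gives $t(u_M)=0$ and $\xi(u_M)-\xi(u_{-M})=\ell$. This means $u_M=u_{-M}$. We extend the orbit and its step lengths periodically.

*Step 5: the operator.* We construct a positive, piecewise linear, $\ell$-periodic function $g$ with

$$g(\xi(u_n))=a_n,\qquad g(\xi(w_n))=b_n.$$

In case (i), (24) gives $\xi(u_n)<\xi(w_n)<\xi(u_{n+1})$ for large $M$, so linear interpolation suffices.

In case (ii), $a_{-M}=a_M=\varepsilon$ for large $M$. Thus $b_n=a_{n+1}$ and $q^{-1}\le a_{n+1}/a_n\le q$ along the whole periodic orbit. Let $I_n$ be the interval with endpoints $\xi(w_{n-1})$ and $\xi(u_n)$, and put $\underline a_n=\min\{a_n,a_{n+1}\}$. By (24) and $a_{n-1}-a_n\le\omega q\underline a_n$,

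$$\min I_{n+1}\ge\xi(u_n)+(1-o(1))\underline a_n,\qquad\max I_n\le\xi(u_n)+(\omega q+o(1))\underline a_n.$$

Since $\omega q<1$, these intervals are disjoint and ordered. Put $g=a_n$ on $I_n$ and interpolate linearly. As $|a_{n+1}-a_n|\le\omega\underline a_n$,

$$\operatorname{Lip}(g)\le\frac{\omega}{1-\omega q}+o(1),\qquad\frac{\omega}{1-\omega q}<\frac{\omega}{1-2\omega}=\sigma.$$

Choose $\delta\in(0,\rho)$, independently of $M$, so small that $(\rho-\delta)/(1+2\rho+2\delta)>c$. In case (ii), require also that $\frac{\rho}{\rho-\delta}\cdot\frac{\omega}{1-\omega q}<\sigma$. Define

$$C=\{x:\operatorname{dist}(x,K_h)\le\rho+\delta\},\qquad\chi(x)=\min\Big\{1,\frac{\operatorname{dist}(x,K_h)}{\rho-\delta}\Big\}.$$

Let $\phi=0$ on $K_h$, and elsewhere let

$$\phi(x)=-\gamma^{-1}\chi(x)\,g(\xi(x))\,\tau(x).$$

This operator is continuous, and it is quasimonotone by Step 2. From (23), we get $\chi\|\nabla\xi\|\le\rho/(\rho-\delta)$. Differentiating the three factors gives

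$$\gamma\operatorname{Lip}(\phi)\le\frac{\rho\operatorname{Lip}(g)+2\max g}{\rho-\delta}.$$

This is finite in both cases. Since $\max g\to0$, in case (ii) it is at most $\sigma$ for large $M$.

For large $M$, all points of the orbit satisfy $|t|<\delta$. They are therefore interior points of $C$ at which $\chi=1$, and (26) is exactly (2) with $\lambda_n=\gamma$. The first trial step passes the test (3). In case (ii), this follows from the Lipschitz bound. In case (i),

$$\gamma\|\phi(w_n)-\phi(u_n)\|\le(b_n-a_n)+a_n\|\tau(w_n)-\tau(u_n)\|=(\omega+o(1))a_n\le\sigma\|u_n-w_n\|.$$

Finally, $\phi$ is nonzero outside $K_h$ and is tangent to the continuously differentiable boundary of $C$. Hence $S=K_h$. Since $D=1+2\rho+2\delta$, every point of the orbit has distance more than $\rho-\delta>cD$ from $S$. □

**Remark 12.** The projections are inactive on these orbits, so the examples apply to all three correctors in Lemma 2. By (10), they have $S_d=\emptyset$. Part (ii) satisfies all the hypotheses of the result of [13] as quoted in [7], yet no cluster point is a solution.

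## 5. Conclusions

For continuous quasimonotone operators on compact convex sets, the worst-case value of $\liminf\operatorname{dist}(w_n,S)/D$ for the extragradient algorithm with tolerance $\sigma$ lies between $\sigma^2/(1+\sigma^2)$ and $\sigma^2$. The upper bound needs no dual solution, no restriction on the zeros and no Lipschitz condition. On bounded sets in Hilbert space, it holds unless the predictor steps are square summable. Suitably decreasing tolerances give a solution as a cluster point in the compact case, and a dimension-free residual rate in the bounded Lipschitz case.

These results concern subsequences and best iterates. They do not assert convergence of the whole sequence, and we do not claim that the exponent $1/3$ in (20) is optimal. They use the step-size rule of [7] with the correctors of [1–3]. The corrector of [7], whose analysis uses the dual inequality at both $u_n$ and $w_n$, is not covered.

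## References

[1] G. M. Korpelevich, "The extragradient method for finding saddle points and other problems," *Ekonomika i Matematicheskie Metody*, vol. 12, pp. 747–756, 1976.

[2] P. Tseng, "A modified forward-backward splitting method for maximal monotone mappings," *SIAM Journal on Control and Optimization*, vol. 38, pp. 431–446, 2000.

[3] Y. Censor, A. Gibali, and S. Reich, "The subgradient extragradient method for solving variational inequalities in Hilbert space," *Journal of Optimization Theory and Applications*, vol. 148, pp. 318–335, 2011.

[4] E. N. Khobotov, "Modification of the extra-gradient method for solving variational inequalities and certain optimization problems," *USSR Computational Mathematics and Mathematical Physics*, vol. 27, pp. 120–127, 1987.

[5] M. Ye and Y. He, "A double projection method for solving variational inequalities without monotonicity," *Computational Optimization and Applications*, vol. 60, pp. 141–150, 2015.

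[6] H. Liu and J. Yang, "Weak convergence of iterative methods for solving quasimonotone variational inequalities," *Computational Optimization and Applications*, vol. 77, pp. 491–508, 2020.

[7] L.-J. Zhu and T.-C. Yin, "A self-adaptive extragradient algorithm for solving quasimonotone variational inequalities," *Journal of Function Spaces*, vol. 2022, Article ID 9447175, 2022.

[8] M. Wang, H. Liu, and J. Yang, "A reconsideration of quasimonotone variational inequality problems," arXiv:2506.09389, 2025.

[9] K. Huang and S. Zhang, "Beyond monotone variational inequalities: solution methods and iteration complexities," arXiv:2304.04153, 2023.

[10] I. Anagnostides, G. Farina, T. Sandholm, and B. H. Zhang, "A polynomial-time algorithm for variational inequalities under the Minty condition," arXiv:2504.03432, 2025.

[11] T. Pethick, P. Latafat, P. Patrinos, O. Fercoq, and V. Cevher, "Escaping limit cycles: global convergence for constrained nonconvex-nonconcave minimax problems," arXiv:2302.09831, 2023.

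[12] D. Aussel and N. Hadjisavvas, "On quasimonotone variational inequalities," *Journal of Optimization Theory and Applications*, vol. 121, pp. 445–450, 2004.

[13] Salahuddin, "The extragradient method for quasi-monotone variational inequalities," *Optimization*, vol. 71, pp. 2519–2528, 2022.

[14] M. G. Crandall and T. M. Liggett, "Generation of semi-groups of nonlinear transformations on general Banach spaces," *American Journal of Mathematics*, vol. 93, pp. 265–298, 1971.

[15] N. Hadjisavvas and S. Schaible, "Quasimonotone variational inequalities in Banach spaces," *Journal of Optimization Theory and Applications*, vol. 90, pp. 95–111, 1996.

[16] H. Martini, L. Montejano, and D. Oliveros, *Bodies of Constant Width*, Birkhäuser, Cham, 2019.

[17] W. Kulpa, "The Poincaré–Miranda theorem," *American Mathematical Monthly*, vol. 104, pp. 545–550, 1997.
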